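# Complexity Results for MAP Explanations in Sparse, Nearly Uniform Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAP query asks for the most likely joint state of some chosen variables in a Bayesian network. Park and Darwiche proved that its decision version is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for Boolean networks of depth 2 with no evidence and with all parameters close to $1/2$. Their networks have unbounded degree, which lets many weak dependencies add up to a logical constraint. This paper shows that no such amplification is needed. MAP stays $\mathrm{NP}^{\mathrm{PP}}$-complete under all of their restrictions when, in addition, the network is planar, each variable has at most two parents and three children, all roots share one prior, and all leaves share one conditional probability table. Lowering either degree bound puts the problem in NP.

We go on to classify all bounds on depth, parents and children, showing that each leaves the problem either $\mathrm{NP}^{\mathrm{PP}}$-complete or in NP. We also prove completeness for planar networks of degree three whose parameters are exponentially close to $1/2$, and for planar networks of degree three built from any fixed noisy-OR table.

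## 1. Introduction

In the Maximum a Posteriori Hypothesis problem (MAP), some variables of a Bayesian network are singled out, and we seek their most likely joint state after the other unobserved variables have been summed out. The problem contains both the computation of a probability (Pr) and the search for a most probable complete instantiation (MPE). Park and Darwiche (2004) showed that it is complete for $\mathrm{NP}^{\mathrm{PP}}$, a class that contains the polynomial hierarchy. They also showed that this holds for two-layer Boolean networks without evidence in which every parameter is within any fixed $\epsilon$ of $1/2$.

The second result suggests that MAP is hard even when dependencies are weak, but the dependencies in its proof are weak only one at a time. Think of a diagnostic network with faults in one layer and unreliable sensors in the other. With enough sensors on each fault, the readings enforce any constraint almost perfectly, and this is how the reduction works. If each fault has only three sensors, it remains nearly a fair coin even after every other variable is observed. No constraint can then be enforced, and Pr can be approximated efficiently (Zhang, Liang, & Bai, 2011).

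We prove that exact MAP keeps its full complexity on such networks. Our main result, Theorem 3, retains all four restrictions of Park and Darwiche and adds planarity, optimal degree bounds, a single prior and a single table. In place of amplification, the proof uses cancellation: in an expansion of the MAP objective, every term vanishes except a known constant and one term for each satisfying assignment of a formula.

Section 2 reviews earlier work and presents the results, and Section 3 concludes. Appendix A contains the constructions that reduce everything to a single table.

## 2. MAP Complexity under Bounded Degree

We first fix the decision problems and recall what is known. Next we give the cancellation argument, which directly handles leaves with three parents. We then pass to two parents and a single table, classify all bounds on depth and degree, and finish with noisy-OR networks.

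### 2.1 Decision Problems

Networks have rational parameters, written in binary. The *depth* of a network is the number of variables on a longest directed path. A network is *planar* if its underlying undirected graph is planar. We write CPT for conditional probability table. All reductions are polynomial-time many-one reductions.

**D-MAP:** The input is a network, a set $\mathbf Q$ of MAP variables, evidence $\mathbf e$ and a rational $p$. The question is whether $\max_{\mathbf q}\Pr(\mathbf q,\mathbf e)>p$.

We reduce from the following form of E-MAJSAT.

**E-COUNT:** The input is a CNF $\phi$ over $X_1,\dots,X_n$ and integers $1\le k\le n$ and $0\le K<2^n$. Each clause has one to three literals, and each of the $2n$ literals occurs somewhere. For an instantiation $\mathbf q$ of $X_1,\dots,X_k$, let $\#_{\mathbf q}$ count the satisfying assignments that extend it. The question is whether $\max_{\mathbf q}\#_{\mathbf q}>K$.

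E-MAJSAT asks the same question for an arbitrary formula, with $K=\lfloor 2^{n-k-1}\rfloor$, and is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith, & Mundhenk, 1998). To reduce it to E-COUNT, introduce a variable for each connective, with clauses that fix its value, assert the top connective, and add $X\lor\neg X$ for every variable $X$. These steps preserve every $\#_{\mathbf q}$.

Boolean variables will take the values $+1$ (true) and $-1$ (false), and we call them *spins*. A *system* is a set of spins together with a collection of potentials, which are real functions of some of the spins. Each spin is *free*, *hidden* or *pinned*. For an instantiation $\mathbf q$ of the free spins, define

$$Z(\mathbf q)=\mathbb E\Big[\prod_f f\Big],$$

where $f$ ranges over the potentials, the pinned spins equal $+1$, and the hidden spins are independent and uniform.

### 2.2 Review of Earlier Results

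Park and Darwiche (2004, Theorem 1) proved that D-MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete. This supplies membership for all the completeness results below, so we only prove hardness. Their Theorem 2 gives completeness for Boolean networks of depth 2, without evidence, whose parameters lie in $[\frac12-\epsilon,\frac12+\epsilon]$ for a fixed $\epsilon>0$. For a formula with $n$ variables and $m$ connectives, that proof gives each connective more than $(m+n+1)/\log_2(1+2\epsilon)$ children. The degree therefore grows with both the formula and $1/\epsilon$.

Later work restricted MAP in other ways. De Campos (2011) proved NP-completeness on Boolean polytrees and gave an approximation scheme for bounded treewidth and cardinality. Mauá, de Campos, and Cozman (2015) studied CPTs specified by logical formulas. De Campos (2020) surveys the area. Bounded degree alone is easy to obtain from a circuit with deterministic CPTs. We know of no earlier $\mathrm{NP}^{\mathrm{PP}}$-hardness result that combines any constant degree bound with parameters arbitrarily close to $1/2$.

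The closest results on weak dependencies concern summation alone. Computing the partition function of a two-state spin system is #P-hard on planar regular graphs, apart from explicit exceptional cases (Cai & Kowalczyk, 2012). Such proofs use interpolation, which combines the answers to many queries with coefficients of both signs. That operation does not commute with maximization, so it gives no reduction to MAP. Hardness proofs for approximation on planar graphs, such as that of Guo and Zhang (2026), again amplify dependencies through parallel connections.

### 2.3 MAP with Three Parents and Two Children

Our systems are built from the potentials below, which depend on a parameter $\lambda\in(0,1/14]$.

| Name | Potential |
|---|---|
| source | $1+\lambda a$ |
| delay | $1+\lambda ab$ |
| copy, $C(a,b,c)$ | $1+\lambda abc$ |
| choice | $1+\lambda a(b+c)$ |
| selector for $\sigma\in\{+1,-1\}$ | $1+\lambda ab(1+\sigma q)$ |
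| clause of size $j\in\{1,2,3\}$ | $\prod_{l=1}^j(1+\lambda a_l)-\lambda^j\prod_{l=1}^j a_l$ |
| parity, $P(a,b,c)$ | $1+\lambda(ab+ac+bc)$ |
| damped parity, $P'(a,b,c)$ | $1+\lambda^6ab+\lambda(ac+bc)$ |

Table 1: The potentials used in the reductions.

Each is a multilinear polynomial in at most three spins, with constant term 1 and all other coefficients at most $\lambda$ in absolute value. Its values therefore lie in $[1-7\lambda,1+7\lambda]$.

**Lemma 1** *From $\phi$ and $k$ one can construct in polynomial time a system with potentials from Table 1 and an integer $M\ge2n$. The construction does not depend on the value of $\lambda$. The system has $k$ free spins and no pinned spins, every spin belongs to exactly two potentials, the graph joining each potential to its spins is planar, and*

$$Z(\mathbf q)=1+2^k\lambda^M\,\#_{\mathbf q}.$$

We evaluate $Z$ by the high-temperature expansion (van der Waerden, 1941), a special case of a holographic transformation (Valiant, 2008). Crossings are removed by a weighted version of the familiar circuit of three XOR gates (see McColl, 1981).

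*Proof:* View potentials as vertices and spins as edges. We call the hidden spins *wires*.

Start with a source, and split its wire into $n$ wires by a tree of $n-1$ copies. All these wires form the *trunk*. The $i$th end of the trunk is the argument $a$ of a choice, whose other two wires begin the *branches* $(i,+1)$ and $(i,-1)$. If $i\le k$, branch $(i,\sigma)$ first passes through a selector for $\sigma$, and the two selectors for $i$ share the free spin $q_i$. Each branch $(i,\sigma)$ is then split by a tree of copies into one wire for every occurrence of the literal that is false when $X_i=\sigma$. Each clause of $\phi$ gets a clause potential on the wires of its literal occurrences. We allow delays to be inserted in any wire.

Expand the product of the potentials, treating $\mathbf q$ as a constant. A term picks one monomial from each potential. Its expectation is zero unless every wire appears in the monomials at both of its ends or at neither, and in that case the expectation is the product of the coefficients. Call the wires that appear *active*.

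At a copy, delay or selector, either all wires are active or none is. So the trunk is entirely active or entirely inactive, and the same is true of each branch. If the trunk is inactive, the choices make every branch inactive, and the term equals 1. If the trunk is active, exactly one branch $(i,x_i)$ is active for each $i$, which defines an assignment $\mathbf x$.

A clause potential contributes 0 when all its wires are active, which happens exactly when $\mathbf x$ falsifies the clause. Otherwise it contributes a factor $\lambda$ for each active wire. Hence

$$Z(\mathbf q)=1+\lambda^{e_0}\sum_{\mathbf x\models\phi}\ \prod_{i\le n}\lambda^{e(i,x_i)}\prod_{i\le k}(1+x_iq_i).\tag{1}$$

Here $e_0$ is $2n$ plus the number of delays in the trunk. The number $e(i,\sigma)$ counts the selectors, copies and delays in branch $(i,\sigma)$, plus its wires that end at clauses.

Now draw the graph with polynomially many crossings, each involving two wires. The triangle formed by a choice and its two selectors can be drawn small enough that nothing crosses it. At each crossing, cut one wire into $a,a'$ and the other into $b,b'$, and insert

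$$C(a,a_1,a_2)\,C(b,b_1,b_2)\,P'(a_2,b_1,c)\,C(c,c_1,c_2)\,P(a_1,c_1,b')\,P(b_2,c_2,a').$$

The new wires $a_2,b_1,b_2,c_2,c_1,a_1$ form a hexagon with chord $c$. The wires $a,b,a',b'$ leave the hexagon in this cyclic order, so the crossing is gone.

In a nonzero term, $c$ is active exactly when one of $a,b$ is active and the other is not. It follows that $a'$ is active exactly when $a$ is, and $b'$ exactly when $b$ is. The six coefficients multiply to $1$, $\lambda^5$ or $\lambda^{10}$ when zero, one or two of $a,b$ are active. Averaging over the seven inner wires thus gives

$$(1+\lambda^5aa')(1+\lambda^5bb'),$$

which is also the effect of five delays on each of the two crossing wires. So (1) holds for the planar system, with these delays counted.

Finally, insert delays until $e(i,+1)=e(i,-1)$ for every $i$, and let $M=e_0+\sum_ie(i,+1)$. The last product in (1) is $2^k$ if $\mathbf x$ extends $\mathbf q$, and 0 otherwise. □

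Since the size of the system does not depend on $\lambda$, the parameters can be pushed exponentially close to $1/2$.

**Theorem 2** *Fix $\epsilon>0$ and a positive integer $c$.* **D-MAP** *is $\mathrm{NP}^{\mathrm{PP}}$-complete, with no evidence, for planar Boolean networks of depth 2 in which each variable has at most three parents and two children, and every parameter is within $\epsilon2^{-N^c}$ of $1/2$. Here $N$ is the number of variables.*

*Proof:* We may assume that $\epsilon\le1/2$ is rational. Take the system of Lemma 1, and let $m$ be its number of potentials. Make each spin a root with a uniform prior, and make each potential $f$ a leaf $W_f$ whose parents are the spins of $f$. This determines $N$. Put $\delta=\epsilon2^{-N^c}$ and $\lambda=\delta/14$, and set

$$\Pr(W_f=+1\mid\text{parents})=\tfrac{1+\delta}{2}\,f.$$

Since $|f-1|\le\delta/2$, these numbers lie in $[\frac12,\frac12+\delta]$.

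The MAP variables are the free spins and all the leaves. Changing a leaf to $+1$ never lowers the probability of a complete instantiation, so some optimum has every leaf true. This way of avoiding evidence is due to Park and Darwiche (2004). The optimum is therefore

$$2^{-k}\left(\tfrac{1+\delta}2\right)^m\Big(1+2^k\lambda^M\max_{\mathbf q}\#_{\mathbf q}\Big).$$

Take as threshold the same expression with $K$ in place of the maximum. All numbers involved have polynomially many bits. □

### 2.4 MAP with One Prior and One CPT

Let $\beta$ be a positive rational with $1<\beta^2<2$. For a graph $G$, let $\mathcal N_\beta(G)$ be the network with a root for each vertex and a leaf for each edge, the parents of a leaf being the two ends of its edge. Every root $X$ and every leaf $W$ has

$$\Pr(X=+1)=\frac{\beta^3}{1+\beta^3},\qquad
\Pr(W=+1\mid x,y)=\begin{cases}1/2&\text{if }x=y=+1,\\ \beta^2/2&\text{otherwise.}\end{cases}$$

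All parameters are within $(\beta^2-1)/2$ of $1/2$. For the prior, this follows from $\beta^3-1\le(\beta^2-1)(\beta^3+1)$. For example, $\beta=1.01$ gives a prior of about $0.5075$ and CPT entries $0.5$ and $0.51005$.

**Theorem 3** *For every such $\beta$,* **D-MAP** *with no evidence is $\mathrm{NP}^{\mathrm{PP}}$-complete on the networks $\mathcal N_\beta(G)$ with $G$ planar and of maximum degree three. In particular, for every fixed $\epsilon>0$, it is $\mathrm{NP}^{\mathrm{PP}}$-complete when all of the following hold:*

1. *The network has depth 2 and Boolean variables, and there is no evidence.*
2. *All parameters are within $\epsilon$ of $1/2$.*
3. *Each variable has at most two parents and at most three children.*
4. *The network is planar.*
5. *All roots have the same fixed prior, and all leaves have the same fixed CPT.*

The proof goes through pairwise systems. An *Ising graph* $G$ is a system whose spins are the vertices of a graph, with one potential $1+sxy$ for each edge $xy$. The number $s\in(-1,1)$ is the *coupling* of that edge. We write $Z_G$ for the function $Z$ of this system.

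**Lemma 4** *Fix a real algebraic $u\in(-1,0)$. From an instance of* **E-COUNT** *one can compute in polynomial time an Ising graph $G$ and rationals $T,\gamma>0$ with the following properties. The graph is planar, its degrees are at most three, its pinned spins have degree at most one, and all its couplings equal $u$. Moreover, $\max_{\mathbf q}Z_G(\mathbf q)\ge e^{\gamma}T$ for a yes-instance, and $\max_{\mathbf q}Z_G(\mathbf q)\le e^{-\gamma}T$ for a no-instance.*

We prove this lemma in Appendix A.

*Proof of Theorem 3:* Apply Lemma 4 with $u=(1-\beta)/(1+\beta)$.

We first raise the degree of each unpinned vertex $v$ to exactly three. To add one to its degree, take a new copy of $K_4$, subdivide one edge, and join the subdividing vertex to $v$. The five new spins are hidden and have degree three, all new couplings are $u$, and the graph stays planar. The average of the new potentials over the five spins is a function of $v$. Negating all six spins shows that this function is constant. So $Z_G$ is only multiplied by a known positive rational, and we rescale $T$ to match.

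Now consider $\mathcal N_\beta(G)$. Write $[x]$ for 1 if $x=+1$ and for 0 otherwise. Checking the cases gives

$$\Pr(x)=\frac{\beta^{3[x]}}{1+\beta^3},\qquad
\Pr(W=+1\mid x,y)=\frac{\beta^2(1+\beta)}4\,\beta^{-[x]-[y]}\,(1+uxy).$$

This is the standard rewriting of a two-state system in Ising form (see Sinclair, Srivastava, & Thurley, 2014). The powers of $\beta$ that depend on a vertex cancel when its degree is three. So an instantiation of the roots, together with all leaves true, has probability

$$c_0\prod_{v\text{ pinned}}\beta^{(3-\deg v)[v]}\prod_{xy\in E(G)}(1+uxy),\tag{2}$$

where $c_0>0$ is a known rational.

Let the MAP variables be the leaves, the free spins and the pinned spins. Every leaf is true with probability at least $1/2$ given its parents, so some optimum has all leaves true. Changing a pinned spin from $-1$ to $+1$ multiplies (2) by at least $\beta^2(1+u)/(1-u)=\beta>1$. Hence that optimum has all pinned spins true.

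Summing (2) over the hidden spins shows that the optimum equals $c_1\max_{\mathbf q}Z_G(\mathbf q)$, for a rational $c_1>0$ computable in polynomial time. The threshold $c_1T$ completes the reduction. For the second statement, choose $\beta$ with $\beta^2\le1+2\epsilon$. □

### 2.5 Complexity Parameterized by Depth and Degree

The degree bounds in Theorems 2 and 3 cannot be lowered unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$, which would collapse the polynomial hierarchy. This is part of a complete classification.

**Theorem 5** *Fix $\epsilon>0$ and integers $d\ge2$ and $\Delta_{\rm in},\Delta_{\rm out}\ge1$. Consider networks of depth at most $d$ in which each variable has at most $\Delta_{\rm in}$ parents and $\Delta_{\rm out}$ children.*

1. *If $\Delta_{\rm in}=1$, or $\Delta_{\rm out}=1$, or $d=\Delta_{\rm in}=\Delta_{\rm out}=2$, then* **D-MAP** *is in* NP.
2. *In every other case,* **D-MAP** *is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for planar Boolean networks with no evidence and all parameters within $\epsilon$ of $1/2$.*

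*Proof:* For the first part it suffices to compute $\Pr(\mathbf q,\mathbf e)$ in polynomial time. An undirected cycle in a directed acyclic graph contains a variable with two parents and a variable with two children. So in the first two cases each component is a polytree, and Pearl's (1988) algorithm applies. In the third case each component is a path or a cycle of alternating roots and leaves. Eliminating the leaves, and then the roots in order, creates potentials of at most three variables.

For the second part, Theorems 2 and 3 leave only $d=3$ with $\Delta_{\rm in}=\Delta_{\rm out}=2$. Assume that $\epsilon<1/2$ is rational, and put $u=-\epsilon/(1+\epsilon)$. Apply Lemma 4 with coupling $u^3$. Replace each edge by a path of three edges of coupling $u$ through two new hidden spins. This does not change $Z_G$.

Each vertex $v$ of degree three now picks one neighbor $x$ as its only parent, with $\Pr(v\mid x)=(1+uxv)/2$. All other vertices are roots. Their priors are uniform, except that a pinned spin is true with probability $\frac12+\epsilon$. Each edge $xy$ not yet used becomes a leaf with

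$$\Pr(W=+1\mid x,y)=\tfrac{1+\epsilon}2(1+uxy)\in\{\tfrac12,\tfrac12+\epsilon\}.$$

No two vertices of degree three are adjacent, so the depth is at most 3. The network is planar, and every variable has at most two parents and two children.

Take the leaves, free spins and pinned spins as MAP variables. As before, some optimum has all leaves true. Changing a pinned spin to $+1$ then multiplies the probability by at least $\frac{1+2\epsilon}{1-2\epsilon}\cdot\frac1{1+2\epsilon}>1$. So the optimum is a known positive rational multiple of $\max_{\mathbf q}Z_G(\mathbf q)$, and we use the same multiple of $T$ as threshold. □

### 2.6 MAP on Noisy-OR Networks

If evidence and arbitrary priors are allowed, many other CPTs can replace the one in Theorem 3. Regard $A(x,y)=\Pr(W=+1\mid x,y)$ as a $2\times2$ matrix. The inequality $\det A<0$ says that observing $W=+1$ makes two independent causes negatively correlated. This is the *explaining away* condition of Wellman and Henrion (1993).

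**Theorem 6** *Fix a rational CPT $A$ with $\det A<0$ and a nonzero diagonal entry.* **D-MAP** *is $\mathrm{NP}^{\mathrm{PP}}$-complete for planar Boolean networks of depth 2 in which every root has at most three children, every leaf has CPT $A$, and the evidence is that all leaves are true.*

*Proof:* Both off-diagonal entries of $A$ and one diagonal entry are positive. So the matrix power $A^3$ has positive entries, and its determinant is negative. Expanding the logarithm of its entries in the functions $1,x,y,xy$ gives

$$A^3(x,y)=c\,\mu^x\nu^y(1+uxy),$$

with algebraic $c,\mu,\nu>0$ and algebraic $u\in(-1,0)$. Apply Lemma 4 with this $u$.

Make every vertex of $G$ a root, and orient the edges arbitrarily. Replace an edge from $x$ to $y$ by two new uniform roots $z,z'$ and three leaves with parents $(x,z)$, $(z,z')$ and $(z',y)$. When these leaves are true, summing out $z$ and $z'$ yields $A^3(x,y)/4$.

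Give each pinned spin prior probability 1 of being true. Give an unpinned spin $v$ with $i$ outgoing and $j$ incoming edges a prior proportional to $(\mu^i\nu^j)^{-v}$. With the free spins as MAP variables, we get $\Pr(\mathbf q,\mathbf e)=c_1Z_G(\mathbf q)$. The constant $c_1$ is a product of polynomially many factors from a fixed finite set of positive algebraic numbers.

Round the priors of the unpinned vertices to rationals, changing each probability by a factor within $e^{\pm\gamma/(3|V(G)|)}$. A rational threshold within a factor $e^{\pm\gamma/3}$ of $c_1T$ then separates yes-instances from no-instances. □

A noisy-OR has $A(x,y)=1-\theta_0\theta_1^{[x]}\theta_2^{[y]}$, with $0<\theta_0\le1$ and $0\le\theta_1,\theta_2<1$. Here $\det A=-\theta_0(1-\theta_1)(1-\theta_2)<0$ and $A(+1,+1)>0$. So Theorem 6 covers every such rational CPT, with or without a leak, however weak its causes are.

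The results of this section can be summarized as follows:

- MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete on planar two-layer networks with two parents and at most three children, no evidence, and one prior and one CPT that are both arbitrarily close to uniform.
- With three parents and two children, it is complete even for parameters exponentially close to $1/2$.
- Every bound on depth, parents and children either puts MAP in NP or leaves it complete on nearly uniform planar networks.
- It is complete on planar two-layer networks of degree three for each fixed noisy-OR.

## 3. Conclusion

The $\mathrm{NP}^{\mathrm{PP}}$-completeness of MAP does not rely on strong dependencies, whether they are written into the CPTs or assembled from many weak ones. It appears on nearly uniform planar networks as soon as the bounds on depth and degree stop making Pr easy.

These results concern exact MAP. The yes- and no-instances of our reductions differ by exponentially small relative amounts. In the setting of Theorem 2 this is unavoidable, since every instantiation of the MAP variables is nearly optimal. We do not know whether Theorem 3 remains true when $G$ must be a subgraph of a fixed lattice.

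## Appendix A. Proof of Lemma 4

Fix an algebraic $u\in(-1,0)$. The proof has three steps. We approximate any small coupling using only the coupling $u$. We then obtain any weak potential on three spins exactly, using $u$ and small couplings. Finally, we substitute both constructions into Lemma 1.

A *gadget* is an Ising graph with degrees at most three, drawn without crossings in a disk. Its free spins are called *terminals* and lie on the boundary. Its terminals and pinned spins have degree at most one. A gadget *realizes* a potential $f$ if its function $Z$ equals $cf$ for a constant $c>0$, called its *scale*.

### A.1 Approximating a Small Coupling

We use series and parallel composition, as in Jaeger, Vertigan, and Welsh (1990). The idea of reaching exponential precision through contracting maps whose images cover a region is due to Bezáková, Galanis, Goldberg, and Štefankovič (2020). Here it must be carried out with planar gadgets and an arbitrarily weak coupling.

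**Lemma 7** *There is an algebraic $\rho\in(0,1/4]$ such that, for each fixed algebraic $s\in[-\rho,\rho]$, the following can be done in time polynomial in $B$. One constructs a gadget with two terminals and all couplings $u$ that realizes $1+s'xy$ with $|s'-s|\le2^{-B}$, and one computes its scale.*

*Proof:* We use no pinned spins. By symmetry under negating all spins, each gadget with terminals $x,y$ then realizes $1+wxy$ for some $w\in(-1,1)$, which we call its *strength*. Two isolated terminals form the *empty* gadget, of strength 0. A path of $\ell$ edges has strength $u^\ell$. Both have scale 1. Put $t=-u$.

To *join* two gadgets, identify their first terminals and identify their second terminals. Make the two resulting vertices hidden, and attach a new terminal to each by one edge. The result is a gadget. If the strengths were $w,w'$ and the scales were $c,c'$, the new scale is $cc'(1+ww')$ and the new strength is

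$$F_w(w')=t^2\,\frac{w+w'}{1+ww'}.$$

Fix an integer $D$ with $2^Dt^3\ge1$. Let $L$ be a large even integer, and put $\rho=t^{2D+L}$. For each $0\le j\le2^D$ and $\ell\in\{L,L+1\}$, take $j$ paths of length $\ell$ and $2^D-j$ empty gadgets, and join them along a complete binary tree with $2^D$ leaves. Call the results *basic* gadgets.

As $L\to\infty$ with $D$ fixed, the strength $w$ of a basic gadget is $jt^{2D}u^\ell+O(t^{3L})$. Thus $w/\rho$ tends to a limit $\alpha$, equal to $j$ if $\ell=L$ and to $-tj$ if $\ell=L+1$. Also

$$\frac{F_w(\pm\rho)}{t^2\rho}\to\alpha\pm1,\qquad
F_w'(z)=\frac{t^2(1-w^2)}{(1+wz)^2}\to t^2,$$

the second limit being uniform for $|z|\le2\rho$. Fix $L$ so large that $\rho\le1/4$ and that, for all basic gadgets, the first two quantities are within $1/2$ of their limits and $0<F_w'\le t$ on $[-2\rho,2\rho]$.

The limits $\alpha$ run from $-t2^D\le-t^{-2}$ to $2^D\ge t^{-2}$, with gaps of at most 1. So for each $z\in[-\rho,\rho]$, some $\alpha$ is within $1/2$ of $z/(t^2\rho)$. The corresponding basic strength satisfies $F_w(-\rho)\le z\le F_w(\rho)$, and hence $F_w^{-1}(z)\in[-\rho,\rho]$.

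Starting from $z_0=s$, choose basic strengths $w_1,\dots,w_J$ such that each $z_i=F_{w_i}^{-1}(z_{i-1})$ lies in $[-\rho,\rho]$. Begin with the empty gadget, whose strength is within $\rho$ of $z_J$. Join it in turn with the basic gadgets for $w_J,\dots,w_1$. By induction, after $i$ joins the strength is within $t^i\rho$ of $z_{J-i}$, and in particular it stays in $[-2\rho,2\rho]$. So $J=O(B)$ steps suffice.

All computations take place in the fixed real number field $\mathbb Q(u,s)$. Each step applies one of finitely many linear maps to a pair of numbers. In the first pass the pair is a numerator and a denominator of $z_i$. In the second it is the scale and the product of scale and strength. Bit lengths therefore grow linearly, and all arithmetic and comparisons take polynomial time. □

### A.2 Realizing a Weak Potential on Three Spins

For $S\subseteq\{1,2,3\}$, write $\tau_S=\prod_{i\in S}\tau_i$. Let $\rho$ be as in Lemma 7.

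**Lemma 8** *There is an $\eta>0$ such that every potential $f=1+\sum_{S\ne\emptyset}f_S\tau_S$ with rational coefficients $|f_S|\le\eta$ is realized by a gadget with terminals $\tau_1,\tau_2,\tau_3$ in which each coupling is either $u$ or an algebraic number in $(-\rho,\rho)$.*

*Proof:* Indices are taken modulo 3. The gadget has three *arms*, which are paths $a_ib_ic_i\tau_i$, and a *core*, which is a path $y\,y'p_0$. The edges of these paths have coupling $u$. There are also nine *adjustable* edges:

- edges $c_ip_i$ to new vertices $p_1,p_2,p_3$, with couplings $h_i$;
- *rungs* $a_ib_{i+1}$, with couplings $r_i$;
- *spokes* $a_1y$, $a_2y$ and $a_3y'$, with couplings $s_1,s_2,s_3$.

The spins $p_0,\dots,p_3$ are pinned, and the other nonterminal spins are hidden. Terminals and pinned spins have degree one, and hidden spins have degree three. To draw the graph, start from the hexagon $b_1a_1b_2a_2b_3a_3$. Put the core and spokes inside it, and the three remaining trees outside.

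Let $\langle\cdot\rangle$ denote expectation under the distribution on all unpinned spins that is proportional to the product of the potentials. Put $m_S=\langle\tau_S\rangle$. The marginal distribution of the terminals is $\frac18(1+\sum_{S\ne\emptyset}m_S\tau_S)$. So we must arrange that $m_S=f_S$ for the seven nonempty sets $S$.

*Moments of order one and two.* Each $m_S$ is a rational function of the nine adjustable couplings and is analytic near the origin. At the origin, the arms and the core are independent, and each arm is symmetric under negation. Hence $m_S=0$ there.

The derivative of $m_S$ at the origin, with respect to the coupling of an adjustable edge $vv'$, is then $\langle\tau_Svv'\rangle$. This vanishes unless the product contains an even number of spins from every arm. Up to terms of order at least two, we obtain

$$m_{\{i\}}=u\,h_i+(\text{a constant})\,s_i,\qquad m_{\{i,i+1\}}=u^5r_i.\tag{3}$$

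Set $s_1=s_2=s_3=s$. By (3), the Jacobian of these six moments with respect to $(h,r)$ is invertible at the origin. The implicit function theorem gives analytic functions $h(\mathbf z,s)$ and $r(\mathbf z,s)$ that make the six moments equal to $\mathbf z$. They are defined near the origin of $\mathbb R^6\times\mathbb R$ and vanish at the origin. Let $g(\mathbf z,s)$ be the resulting value of $m_{\{1,2,3\}}$.

*The moment of order three.* We claim that

$$g(\mathbf 0,s)=-2u^{12}(1-u^2)\,s^3+O(s^4).\tag{4}$$

When $\mathbf z=\mathbf 0$, all nine couplings are $O(s)$. The second expansion in (3) then improves this to $r_i=O(s^2)$. Also, $g(\mathbf 0,s)$ agrees with the central moment

$$\kappa=\Big\langle\prod_{i=1}^3(\tau_i-m_{\{i\}})\Big\rangle.$$

Consider $\kappa$ as a power series in nine independent couplings. Suppose that keeping only a set $R$ of adjustable edges fails to put the three arms in one connected component. Setting the couplings outside $R$ to zero makes some terminal independent of the other two, so $\kappa$ vanishes identically. The series therefore has no monomial that uses only couplings from $R$.

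Connecting the arms takes two rungs, or a rung and two spokes, or all three spokes. So every monomial of $\kappa$ is divisible by some $r_ir_j$, by some $r_is_js_l$, or by $s_1s_2s_3$. After our substitution, the monomials other than $s_1s_2s_3$ itself contribute $O(s^4)$ in total.

To find the coefficient of $s_1s_2s_3$, set $h=r=0$. The arms are then pendant paths, which do not affect the distribution of the core. Thus $\langle y'\rangle=u$, $\langle y\rangle=u^2$ and $\langle yy'\rangle=u$. Given the core, the terminals are independent, with means $u^3s_1y$, $u^3s_2y$ and $u^3s_3y'$. Using $(y-u^2)^2=1+u^4-2u^2y$, we get

$$\kappa=u^9s_1s_2s_3\,\big\langle(y-u^2)^2(y'-u)\big\rangle=u^9s_1s_2s_3\,(-2u^2)(u-u^3).$$

This proves (4).

*Matching all seven moments.* Restrict $(\mathbf z,s)$ to a box around the origin on which all nine couplings lie in $(-\rho,\rho)$. By (4), there is a small $s^*>0$ with $g(\mathbf 0,s^*)<0<g(\mathbf 0,-s^*)$. By continuity, for a small enough $\eta>0$,

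$$g(\mathbf z,s^*)<-\eta\quad\text{and}\quad g(\mathbf z,-s^*)>\eta\qquad\text{whenever }\|\mathbf z\|_\infty\le\eta.$$

Let $\mathbf z$ list the six coefficients of $f$ of order one and two. The intermediate value theorem gives an $s\in[-s^*,s^*]$ with $g(\mathbf z,s)=f_{\{1,2,3\}}$. So suitable real couplings exist.

After clearing the positive denominators, the conditions on the couplings are polynomial equations and inequalities with real algebraic coefficients. Any such system with a real solution has a real algebraic solution (Tarski, 1951). □

### A.3 Completing the Reduction

Fix a positive rational $\lambda\le\min(\eta,1/14)$. For each of the finitely many potentials in Table 1, fix a gadget given by Lemma 8. If the potential has fewer than three arguments, make the unused terminals hidden. These gadgets depend only on $u$, so they are constants of the reduction. Their couplings and scales lie in one fixed real number field.

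Take the system of Lemma 1 and put $\delta=2^k\lambda^M$ and $\gamma=\delta/12$. Replace each potential by its gadget, identifying the terminals with the arguments of the potential. Three terminals have only two cyclic orders, which are mirror images, so the result is planar. The original spins now have degree two.

Let $m$ be the number of adjustable edges, and choose $B\ge2$ minimal with $2m2^{-B}\le\gamma$. This $B$ is polynomially bounded. Replace each adjustable edge by the gadget of Lemma 7, and call the result $G$. No existing degree increases, the graph stays planar, and all its couplings are $u$.

Apart from its scale, each of these last replacements turns $1+sxy$ into $1+s'xy$, where $|s|,|s'|\le1/2$ and $|s-s'|\le2^{-B}$. This changes the logarithm of the potential by at most $2\cdot2^{-B}$. All potentials are positive, so for every $\mathbf q$,

$$e^{-\gamma}\le\frac{Z_G(\mathbf q)}{c\,(1+\delta\,\#_{\mathbf q})}\le e^{\gamma},\tag{5}$$

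where $c$ is the product of the scales of all gadgets used. We can compute $c$ exactly in polynomial time. Hence we can compute a rational $T$ within a factor $e^{\pm\gamma}$ of $c\,(1+\delta(K+\frac12))$.

Since $M\ge2n$, we have $\delta(K+1)\le4^n\lambda^{2n}\le1$. The three numbers

$$1+\delta K,\qquad1+\delta(K+\tfrac12),\qquad1+\delta(K+1)$$

therefore lie in $[1,2]$, and their logarithms are at least $\delta/4=3\gamma$ apart. Together with (5), this gives $Z_G(\mathbf q)\ge e^\gamma T$ when $\#_{\mathbf q}\ge K+1$, and $Z_G(\mathbf q)\le e^{-\gamma}T$ when $\#_{\mathbf q}\le K$. This proves Lemma 4. □
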